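\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Robustness beyond maximum mean discrepancy:\\ a square-root law for kernelised Bregman estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators which minimise the maximum mean discrepancy (MMD) are robust to contamination in every statistical model.
Tsuchida and Nielsen recently extended this guarantee to kernelised functional Bregman divergences that are sandwiched between two multiples of a squared MMD.
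We determine how much robustness the choice of generator can add, with error measured in total variation.
On $N$ points, with contamination level $\epsilon$ and sandwich ratio at most $\kappa$, the smallest worst-case bias has order $\min\{1,\epsilon\sqrt N,\sqrt\epsilon+\epsilon\sqrt{N/\kappa}\}$.
One generator attains this rate for all models.
One model forces it on all kernels and generators, including those designed for that model.
In particular, Bregman estimators cannot match the bias $2\epsilon$ of minimum total variation estimation.
When the generator is fixed before the model, we find the optimal bias exactly as $N\to\infty$; it is $\sqrt{\epsilon/2}+O(\epsilon)$.
The reason is that every Bregman divergence on a large simplex reproduces any strict comparison made by the Kullback--Leibler divergence, on an approximate copy of the distributions compared.
\end{abstract}

\section{Introduction}
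A strictly convex generator $\Phi$ defines a Bregman divergence, and with it an estimator which fits a model $\cM$ to an empirical distribution $\widehat P_n$,
\begin{equation}\label{eq:estimator}
d_\Phi(q,P)=\Phi(q)-\Phi(P)-\langle\nabla\Phi(P),q-P\rangle,
\qquad
\widehat p\in\argmin_{q\in\cM}d_\Phi(q,\widehat P_n).
\end{equation}
When $\Phi$ is the squared norm of a kernel mean embedding, this is minimum MMD estimation~\citep{briol2019}.
If a fraction $\epsilon$ of the data is contaminated, its bias in MMD is $O(\epsilon)$ for every model~\citep{cherief2022}.
\citet{tsuchida2026} allow other convex functions of the embedding, and call the results kernelised functional Bregman divergences (k-FBDs).
They show in their \S4.3 that the guarantee survives whenever
\begin{equation}\label{eq:sandwich}
\tfrac m2\,\MMD_k^2(q,P)\le d_\Phi(q,P)\le\tfrac L2\,\MMD_k^2(q,P).
\end{equation}
Their bound deteriorates as $L/m$ grows, so it does not say whether any generator is more robust than the MMD itself.

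To compare generators, one needs a loss which favours no particular kernel.
The largest value of $\MMD_k(p,q)$ over kernels with $k(x,x)\le1$ is twice the total variation distance $\TV(p,q)$.
A bound in total variation is therefore the guarantee above made simultaneous over all bounded kernels.
Such a bound is attainable, since minimising $\TV(q,P)$ over any model gives bias at most $2\epsilon$ by the triangle inequality~\citep{donoho1988}.
We ask how close~\eqref{eq:estimator} can come.

\subsection{Contributions}
Our results are stated on $N$ points and collected in Table~\ref{tab:rates}. The lower bounds extend to densities on $\mathbb R^d$ (\S\ref{sec:densities}).
\begin{itemize}
\item We find the optimal bias as a function of $\epsilon$, $N$ and $L/m$, up to absolute constants (Theorem~\ref{thm:main}).
Generators with bounded $L/m$ gain at most a constant factor over the MMD.
A kernelised Kullback--Leibler (KL) divergence improves the bias from $\epsilon\sqrt N$ to $\sqrt\epsilon$.

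\item We construct a finite model on which no generator beats $\min\{\epsilon\sqrt N,\sqrt\epsilon\}$ by more than a constant factor (Proposition~\ref{prop:hard}).
The generator may depend on the model and on $\epsilon$.
It need not be separable, symmetric or twice differentiable, and need not satisfy~\eqref{eq:sandwich}.

\item We show that every Bregman divergence contains approximate copies of the comparisons made by the KL divergence (Theorem~\ref{thm:transfer}).
This gives the exact optimal bias for generators fixed before the model, as $N\to\infty$ (Theorem~\ref{thm:exact}).

\item Under general misspecification, $\sqrt\epsilon$ is replaced by $\sqrt{\epsilon\log(1+\epsilon N)}$.
This is again optimal for generators fixed before the model (Theorem~\ref{thm:misspec}).
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Best estimator among & Contamination & Misspecification\\ \hline
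Squared MMDs & $\epsilon\sqrt N$ & $\epsilon\sqrt N$\\
Generators with $L/m\le\kappa$ & $\sqrt\epsilon+\epsilon\sqrt{N/\kappa}$ & $\sqrt{\epsilon\log(1+\epsilon N)}+\epsilon\sqrt{N/\kappa}$\\
All generators & $\sqrt\epsilon$ & $\sqrt{\epsilon\log(1+\epsilon N)}$\\ \hline
All estimators (classical) & $\epsilon$ & $\epsilon$
\end{tabular}
\caption{Total variation bias in the worst case over models, for $N\ge1/\epsilon$. Each entry, truncated at $1$, is both an upper and a lower bound up to absolute constants.}
\label{tab:rates}
\end{table}

\section{Background}
Let $\Delta_N$ be the simplex of distributions on $N\ge2$ points, with vertices $e_1,\dots,e_N$ and uniform distribution $u$.
We write $\TV(p,q)=\frac12\|p-q\|_1$, and $\sigma p$ for the rearrangement of $p$ by a permutation $\sigma$.
Throughout, $0<\epsilon\le\frac12$, and $c,C$ denote positive absolute constants.

\subsection{Generators}
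\begin{definition}
The class $\cG_N$ consists of all functions $\Phi$ which are convex and differentiable on an open convex neighbourhood of $\Delta_N$, and strictly convex on $\Delta_N$.
For $1\le\kappa<\infty$, we write $\Phi\in\cG_N(\kappa)$ if in addition~\eqref{eq:sandwich} holds on $\Delta_N$ for some positive semidefinite kernel $k$ and some $0<m\le L\le\kappa m$.
We put $\cG_N(\infty)=\cG_N$.
\end{definition}
Here $\MMD_k^2(q,P)=\sum_{x,y}k(x,y)(q_x-P_x)(q_y-P_y)$.
The class $\cG_N$ includes every generator of~\citet{tsuchida2026} whose divergence is defined for all pairs of distributions.
By the sandwich theorem in their \S3.6, a deformed squared MMD with radial profile $\phi$ and kernel $k\le1$ has ratio at most $L_\phi(1)/m_\phi(1)$, in their notation, whenever $m_\phi(1)>0$.
This number does not depend on $N$.

\subsection{Contamination and bias}
A model is a nonempty compact set $\cM\subseteq\Delta_N$.
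A distribution $P$ is an $\epsilon$-contamination of $p$ if $P=(1-\epsilon)p+\epsilon Q$ for some $Q\in\Delta_N$, that is, if $P\ge(1-\epsilon)p$ entrywise.
\begin{definition}\label{def:bias}
The bias of $\Phi$ on $\cM$ is
\[
b_\epsilon(\Phi,\cM)=\sup\Big\{\TV(q,p):\ p\in\cM,\ P\in\Delta_N,\ P\ge(1-\epsilon)p,\ q\in\argmin_{q'\in\cM}d_\Phi(q',P)\Big\}.
\]
We say that $\cM$ \emph{forces error $\delta$} on $\Phi$ if there are $p,q\in\cM$ and $P\ge(1-\epsilon)p$ such that $d_\Phi(q,P)<d_\Phi(p,P)$, and every other member of $\cM$ is at distance at least $\delta$ from $p$ in total variation.
\end{definition}
If $\cM$ forces error $\delta$, then every minimiser at $P$ misses $p$ by at least $\delta$.
Hence $b_\epsilon(\Phi,\cM)\ge\delta$, and no rule for breaking ties can help.

\subsection{Majorisation}
For $p\in\Delta_N$ and $t>0$, put $S_p(t)=\sum_x(p_x-t)_+$.
The theorems of Hardy, Littlewood and P\'olya and of Rado say that $S_q\le S_p$ if and only if $q$ is a convex combination of rearrangements of $p$~\citep{marshall2011}.
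We use the following consequence.
\begin{lemma}\label{lem:sym}
Suppose the $N$ points are partitioned into blocks such that, on each block, $P$ is constant and $p,q,P$ have the same total mass.
Suppose that $S_q\le S_p$ and $S_q\ne S_p$.
Then for every $\Phi\in\cG_N$ there is a permutation $\sigma$ with $d_\Phi(\sigma q,\sigma P)<d_\Phi(\sigma p,\sigma P)$.
\end{lemma}
\begin{proof}
Let $\bar\Phi(x)=\E\,\Phi(\sigma x)$ for a uniformly random $\sigma$, so that $d_{\bar\Phi}(x,y)=\E\,d_\Phi(\sigma x,\sigma y)$.
By symmetry, $\nabla\bar\Phi(P)$ is constant on each block.
Hence $d_{\bar\Phi}(p,P)-d_{\bar\Phi}(q,P)=\bar\Phi(p)-\bar\Phi(q)$.
This is positive by strict convexity, because $q$ is a convex combination of rearrangements of $p$ and is not itself one of them.
\end{proof}

\section{The optimal bias of Bregman estimators}
The longer proofs are given in Appendix~\ref{app:proofs}.

\subsection{The square-root law}
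\begin{theorem}\label{thm:main}
Let $N\ge2$ and $\kappa\in[1,\infty]$, and put
\[
r(\epsilon,N,\kappa)=\min\big\{1,\ \epsilon\sqrt N,\ \sqrt\epsilon+\epsilon\sqrt{N/\kappa}\big\}.
\]
\begin{enumerate}
\item There is a k-FBD generator $\Phi\in\cG_N(\kappa)$ such that $b_\epsilon(\Phi,\cM)\le C\,r(\epsilon,N,\kappa)$ for every model $\cM$ and every $\epsilon$.
\item For every $\epsilon$ there is a finite model which forces error $c\,r(\epsilon,N,\kappa)$ on every $\Phi\in\cG_N(\kappa)$.
\end{enumerate}
\end{theorem}
Thus $\inf_\Phi\sup_\cM b_\epsilon$ and $\sup_\cM\inf_\Phi b_\epsilon$ have the same order.
When $N\le1/\epsilon$, the MMD is already optimal up to a constant.
For larger $N$, increasing $\kappa$ helps until $\kappa$ is of order $\epsilon N$, and no further.
The theorem follows from the next three propositions.

\subsection{A kernelised KL divergence}
For $0<\alpha<1$, the kernel $k_\alpha(x,y)=(1-\alpha)\mathbf 1\{x=y\}+\alpha/N$ has mean embedding $\mu_\alpha(p)=(1-\alpha)p+\alpha u$.
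Let $\Phi_{\alpha,\lambda}$ be the kernelised negative entropy of~\citet[\S3.7]{tsuchida2026} for this kernel, plus $\lambda\ge0$ times the squared norm of the embedding.
Then $\Phi_{\alpha,\lambda}\in\cG_N$, and
\[
d_{\Phi_{\alpha,\lambda}}(q,P)=\KL\big(\mu_\alpha(q)\,\|\,\mu_\alpha(P)\big)+\lambda(1-\alpha)\|q-P\|_2^2 .
\]
\begin{proposition}\label{prop:upper}
Let $\kappa\in[2,\infty]$ and $\Phi=\Phi_{1/2,N/\kappa}$. Then $\Phi\in\cG_N(\kappa)$.
If $\TV(p,P)\le\epsilon$ and $d_\Phi(q,P)\le d_\Phi(p,P)$, then
\begin{equation}\label{eq:upper}
\TV(q,p)\le\epsilon+\sqrt{2\epsilon\Lambda}+\epsilon\sqrt{2N/\kappa}
\end{equation}
with $\Lambda=\log(1+\epsilon N)$.
If $P\ge(1-\epsilon)p$, one may also take $\Lambda=\min\{2,\epsilon N\}$.
\end{proposition}
\begin{proof}
Write $\mu=\mu_{1/2}$. Its entries are at least $1/(2N)$, so the entropy term has Hessian at most $(N/2)I$ on $\Delta_N$.
The KL term therefore lies between $0$ and $\frac N4\|q-P\|_2^2$.
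The quadratic term is $\frac N{2\kappa}\|q-P\|_2^2$, so for finite $\kappa$ the ratio is at most $1+\kappa/2\le\kappa$.

Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\TV(q,P)^2=4\,\TV(\mu(q),\mu(P))^2\le2d_\Phi(q,P)\le2d_\Phi(p,P).
\end{equation}
It remains to show that $d_\Phi(p,P)\le\epsilon\Lambda+\epsilon^2N/\kappa$.
For the quadratic term, $\|p-P\|_2^2\le\|p-P\|_\infty\|p-P\|_1\le2\epsilon^2$.
For the KL term, put $v=\mu(p)$ and $w=\mu(P)$.
Then $\|v-w\|_1\le\epsilon$ and $\|v-w\|_\infty\le\epsilon/2$, so
\[
\KL(v\|w)\le\sum_x(v_x-w_x)\log\frac{v_x}{w_x}\le\epsilon\log(1+\epsilon N)\le\epsilon^2N.
\]
If $P\ge(1-\epsilon)p$, then $w\ge(1-\epsilon)v$, and so also $\KL(v\|w)\le\log\frac1{1-\epsilon}\le2\epsilon$.
\end{proof}

\subsection{The cost of a sandwich}
\begin{proposition}\label{prop:ratio}
For $\kappa<\infty$, there is a finite model which forces error $\frac16\min\{1,\epsilon\sqrt{N/\kappa}\}$ on every $\Phi\in\cG_N(\kappa)$.
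\end{proposition}
\begin{proof}
Let $a=\frac1{2N}\min\{1,\epsilon\sqrt{N/\kappa}\}$ and $P=(1-\epsilon)u+\epsilon e_1$.
Form $q\in\Delta_N$ by adding $a$ to the first $\lfloor N/2\rfloor$ entries of $P$ and subtracting $a$ from the last $\lfloor N/2\rfloor$.
Then $\TV(q,u)\ge\lfloor N/2\rfloor a\ge Na/3$.
Let $\cM$ consist of $u$ and all rearrangements of $q$.

Suppose that $\Phi$ satisfies~\eqref{eq:sandwich}.
Averaging the Gram matrix of $k$ over permutations gives a combination of the identity and the all-ones matrix.
Hence $\E\,\MMD_k^2(\sigma x,\sigma y)=\eta\|x-y\|_2^2$ on $\Delta_N$, where $\eta>0$ because $\Phi$ is strictly convex.
Since $\kappa\|q-P\|_2^2\le\epsilon^2/4<\|u-P\|_2^2$,
\[
\E\,d_\Phi(\sigma q,\sigma P)\le\tfrac{L\eta}2\|q-P\|_2^2<\tfrac{m\eta}2\|u-P\|_2^2\le\E\,d_\Phi(u,\sigma P).
\]
So $d_\Phi(\sigma q,\sigma P)<d_\Phi(u,\sigma P)$ for some $\sigma$, and $\sigma P\ge(1-\epsilon)u$.
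\end{proof}

\subsection{A model which is hard for every generator}
\begin{proposition}\label{prop:hard}
There is a finite model which forces error $c\min\{\epsilon\sqrt N,\sqrt\epsilon\}$ on every $\Phi\in\cG_N$.
\end{proposition}
An unrestricted generator can be sharply curved along any linear constraint which the model satisfies.
It can also discount a coordinate which looks contaminated.
We prevent the first by building the model from an error-correcting code on a torus of dimension $D\asymp\min\{N,1/\epsilon\}$.
Its points differ by angles of order at least $D^{-1/2}$ on average over the coordinates, yet its convex hull contains the torus shrunk by only $1-O(1/D)$.
We prevent the second by an extremal choice of the coordinate to contaminate.
Rotating all $D$ coordinates by a small multiple of $D^{-1/2}$ then costs less divergence, on average, than undoing the contamination of one coordinate.
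In total variation, the rotation is larger by a factor of order $\sqrt D$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\kappa\ge2$, part 1 follows from Proposition~\ref{prop:upper} and $\TV\le1$.
For $\kappa<2$, take $\Phi(p)=\|p\|_2^2$. A minimiser $q$ then satisfies $\|q-p\|_2\le2\|p-P\|_2\le2\sqrt2\epsilon$, so $\TV(q,p)\le\epsilon\sqrt{2N}\le2\epsilon\sqrt{N/\kappa}$.
For part 2, note that $r\le\min\{\epsilon\sqrt N,\sqrt\epsilon\}+\min\{1,\epsilon\sqrt{N/\kappa}\}$.
Apply Proposition~\ref{prop:hard} or Proposition~\ref{prop:ratio}, according to which term is larger.
\end{proof}

\subsection{Exact optimality of the KL divergence}
A \emph{splitting} is a map $T:\Delta_K\to\Delta_N$ of the form $Tp=\sum_yp_y\nu_y$, where $\nu_1,\dots,\nu_K\in\Delta_N$ have disjoint supports.
It changes a statistical problem only by appending ancillary noise.
In particular, it preserves total variation, the KL divergence and the relation $P\ge(1-\epsilon)p$.

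\begin{theorem}\label{thm:transfer}
Let $P,p,q\in\Delta_K$, where $P$ has positive rational entries and $q$ has positive entries.
Suppose that $\KL(q\|P)<\KL(p\|P)$.
There are constants $C_0,N_0$, depending only on this triple, with the following property.
For every $N\ge N_0$ and every $\Phi\in\cG_N$, there are a splitting $T$ and a distribution $q'\in\Delta_N$ such that
\[
\TV(q',Tq)\le\frac{C_0}{\log N}\qquad\text{and}\qquad d_\Phi(q',TP)<d_\Phi(Tp,TP).
\]
\end{theorem}
So whenever the KL divergence prefers a wrong answer $q$ to the truth $p$, every generator makes nearly the same mistake on an equivalent problem.
To turn this into an exact bound, let $\kl(z\|y)$ be the KL divergence between Bernoulli distributions with means $z$ and $y$, and define
\[
\beta(\epsilon)=\max\Big\{z-x:\ x,z\in[0,1],\ \ \kl\big(z\,\|\,\epsilon+(1-\epsilon)x\big)\le\log\frac1{1-\epsilon}\Big\}.
\]
\begin{theorem}\label{thm:exact}
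For every $N$, $\alpha$ and $\cM$, we have $b_\epsilon(\Phi_{\alpha,0},\cM)\le\beta(\epsilon)/(1-\alpha)$. Moreover,
\[
\lim_{N\to\infty}\ \inf_{\Phi\in\cG_N}\ \sup_{\cM}\ b_\epsilon(\Phi,\cM)=\beta(\epsilon)=\sqrt{\epsilon/2}+O(\epsilon),
\]
and models with two members suffice for the lower bound.
\end{theorem}
\begin{proof}
Write $y=\epsilon+(1-\epsilon)x$ throughout.
Suppose that $P\ge(1-\epsilon)p$ and $\KL(q\|P)\le\KL(p\|P)$. Then $\KL(q\|P)\le\log\frac1{1-\epsilon}$.
Choose an event $A$ with $\TV(q,p)=z-x$, where $z=q(A)$ and $x=p(A)$. We have $P(A)\le y$.
If $z\le y$, then $z-x\le y-x\le\beta(\epsilon)$.
If $z>y$, data processing gives $\kl(z\|y)\le\kl(z\|P(A))\le\KL(q\|P)$, and again $z-x\le\beta(\epsilon)$.
The first claim follows by applying this to the images under $\mu_\alpha$, which preserves contamination and multiplies total variation by $1-\alpha$.
Letting $\alpha\to0$ bounds the infimum by $\beta(\epsilon)$.

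For the lower bound, take a maximiser $(x,z)$.
Since $\beta(\epsilon)\ge\epsilon$, we have $x<1$ and so $0<y<1$.
Moving $z$ slightly towards $y$ makes the constraint strict and gives $0<z<1$.
The constraint remains strict if we then replace $x$ by a nearby rational in $(0,1)$, and $\epsilon$ by a slightly smaller rational.
With these values, let
\[
p=(x,1-x,0),\qquad P=(1-\epsilon)p+\epsilon e_3,\qquad q=\big(zP_1/y,\ 1-z,\ zP_3/y\big).
\]
Then $\KL(q\|P)=\kl(z\|y)<\log\frac1{1-\epsilon}=\KL(p\|P)$ and $\TV(q,p)\ge z-x$.
By Theorem~\ref{thm:transfer}, for each $\Phi$ some model $\{Tp,q'\}$ forces error $z-x-C_0/\log N$.
Here $z-x$ can be made arbitrarily close to the original maximum.

Finally, $0\le y-x\le\epsilon$, and Pinsker's inequality gives $z-y\le\sqrt{\epsilon/2}+O(\epsilon)$.
Taking $y=\frac12$ attains this order, because $\kl(\frac12+t\,\|\,\frac12)=2t^2+O(t^4)$.
\end{proof}

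\section{Applications}
\subsection{Finite samples}
Let $\widehat P_n$ be the empirical distribution of $n$ independent draws from $P$.
The gradient of $\Phi$ is continuous, so the strict inequality in Definition~\ref{def:bias} persists near $P$.
A forced error is therefore made by the estimator~\eqref{eq:estimator} for all large $n$, almost surely.
In the other direction, sampling adds only the usual term.
\begin{proposition}
In the setting of Proposition~\ref{prop:upper}, let $p\in\cM$.
Then $\E\,\TV(\widehat p,p)$ is at most the right-hand side of~\eqref{eq:upper} plus $3\sqrt{N/n}$.
\end{proposition}
\begin{proof}
Fix a point $x$, and let $W=\mu(\widehat P_n)_x$ and $w=\E W$.
Since $W\ge1/(2N)$, $w\ge P_x/2$ and $\operatorname{Var}W\le P_x/(4n)$,
\[
\E\log\frac wW\le\E\frac wW-1=\E\frac{(W-w)^2}{wW}\le\frac Nn .
\]
Also $\E\|p-\widehat P_n\|_2^2\le\|p-P\|_2^2+1/n$.
Hence $\E\,d_\Phi(p,\widehat P_n)\le d_\Phi(p,P)+2N/n$.
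Now apply~\eqref{eq:pinsker} at $\widehat P_n$, together with Jensen's inequality and $\E\,\TV(\widehat P_n,P)\le\frac12\sqrt{N/n}$.
\end{proof}

\subsection{Universal estimation under misspecification}
The oracle inequality of~\citet{tsuchida2026} allows $P$ to be any distribution near the model.
To cover this case, define $\tilde b_\epsilon$ as in Definition~\ref{def:bias}, with $P\ge(1-\epsilon)p$ weakened to $\TV(p,P)\le\epsilon$.
\begin{theorem}\label{thm:misspec}
For $N\ge2$ and $\kappa\in[1,\infty]$, up to absolute constants,
\[
\inf_{\Phi\in\cG_N(\kappa)}\ \sup_\cM\ \tilde b_\epsilon(\Phi,\cM)\ \asymp\ \min\big\{1,\ \sqrt{\epsilon\log(1+\epsilon N)}+\epsilon\sqrt{N/\kappa}\big\}.
\]
\end{theorem}
In particular, no choice of generators gives a bound which is valid for all models, is independent of $N$, and tends to zero with the misspecification.

\subsection{Densities}\label{sec:densities}
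Fix smooth densities $\nu_1,\nu_2,\dots$ on $\mathbb R^d$ with disjoint compact supports.
Consider any functional Bregman divergence which is defined on their finite mixtures.
Restricting its generator to mixtures of $N$ of them gives a member of $\cG_N$, and preserves total variation and~\eqref{eq:sandwich}.
All our lower bounds therefore apply, for every $N$.

They can also be combined in one model.
For each $j\ge1$, take the models of Propositions~\ref{prop:ratio} and~\ref{prop:hard} with $(\epsilon,N,\kappa)=(2^{-j},8^j,2^j)$.
Place them on disjoint groups of the $\nu_i$, so that members of different models are at distance $1$.
Their union is a countable model of smooth densities.
At every contamination level $\epsilon$, it forces error $c\sqrt\epsilon$ on every generator, and error $\frac16$ on every generator satisfying~\eqref{eq:sandwich} with finite $L/m$.

\section{Discussion and conclusion}
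\subsection{Related works}
\paragraph{Minimum distance estimation.}
The robustness of a minimum distance estimator in its own metric is studied by~\citet{donoho1988}, and~\citet{yatracos1985} gives finite-sample guarantees in total variation.
The bounds of~\citet{cherief2022} and~\citet{tsuchida2026} are of this kind, and our results are consistent with them.
For the identity kernel, the latter bound converts to $O(\epsilon\sqrt{\kappa N})$ in total variation.
Robustness of estimators based on $f$-divergences, including the KL divergence with the model first, is treated by~\citet{lindsay1994}.
Our upper bounds use only standard inequalities; the main contribution lies in the lower bounds.

\paragraph{Lower bounds for classes of estimators.}
The closest earlier lower bound that we know is due to~\citet{he1993}, who show that locally linear estimators cannot have minimax bias in high dimensions.
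\citet{prasad2019} obtain a bias of order $\epsilon\sqrt d$, as $\epsilon\to0$, for smooth convex M-estimators of a $d$-dimensional Gaussian mean.
Our regime $\epsilon\sqrt N$ is analogous.
Those results concern infinitesimal contamination and a differentiable estimator.
Proposition~\ref{prop:hard} needs neither assumption, and covers $\epsilon\ge1/N$, where the optimal bias is no longer linear.

\paragraph{Robust Bregman estimation.}
Density power divergences~\citep{basu1998} and scoring rules~\citep{dawid2016} put the data in the first argument, and so give M-estimators.
The estimator~\eqref{eq:estimator} puts the data second, and is generally not an M-estimator.
\citet{roy2026} optimise efficiency at a prescribed breakdown point within a family of divergences.
\citet{beretta2026} find sharp Pinsker constants for Tsallis generators.
Both works concern particular families, whereas our infima range over all generators.

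\paragraph{Characterisations of the KL divergence.}
Up to scale, the KL divergence is the only Bregman divergence which is an $f$-divergence, and on three or more points the only one invariant under sufficient statistics~\citep{amari2009,jiao2014,harremoes2017}.
\citet{painsky2020} show that it dominates, up to constants, Bregman divergences satisfying certain smoothness and convexity conditions.
Theorem~\ref{thm:transfer} assumes no invariance or curvature condition.
It shows that giving up invariance cannot improve a guarantee which is meant to hold for all models.

\paragraph{Techniques.}
The harmonic distribution used for Theorems~\ref{thm:transfer} and~\ref{thm:misspec} is the embezzling state of~\citet{vandam2003}.
The integral formula for the KL divergence in~\eqref{eq:riemann} is classical; see~\citet{sason2016} for representations of this type.
Random linear codes which pack and cover well at the same time are also standard~\citep{erez2005}.
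We prove the version we need in Appendix~\ref{app:code}.

\subsection{Conclusion}
Non-quadratic generators can remove the dependence of the contamination bias on $N$.
They do so only by leaving the regime of bounded sandwich ratio, and they cannot go below order $\sqrt\epsilon$ in the worst case.
The kernelised KL divergence, which~\citet{tsuchida2026} introduce as a formal example, attains this limit.

Our hard models are built for the purpose, and a particular parametric family may admit a better generator.
We have also proved the exact value $\beta(\epsilon)$ and the logarithm in Theorem~\ref{thm:misspec} only for generators fixed before the model.
Whether they persist for generators tailored to the model remains open.

\begin{thebibliography}{99}
\bibitem[Amari(2009)]{amari2009} S.~Amari. $\alpha$-divergence is unique, belonging to both $f$-divergence and Bregman divergence classes. \emph{IEEE Transactions on Information Theory}, 55(11), 2009.
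\bibitem[Basu et~al.(1998)]{basu1998} A.~Basu, I.~R. Harris, N.~L. Hjort and M.~C. Jones. Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika}, 85(3), 1998.
\bibitem[Beretta et~al.(2026)]{beretta2026} G.~Beretta, T.~Cesari and R.~Colomboni. Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744, 2026.
\bibitem[Briol et~al.(2019)]{briol2019} F.-X. Briol, A.~Barp, A.~B. Duncan and M.~Girolami. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944, 2019.
\bibitem[Ch\'erief-Abdellatif and Alquier(2022)]{cherief2022} B.-E. Ch\'erief-Abdellatif and P.~Alquier. Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. \emph{Bernoulli}, 28(1), 2022.
\bibitem[Dawid et~al.(2016)]{dawid2016} A.~P. Dawid, M.~Musio and L.~Ventura. Minimum scoring rule inference. \emph{Scandinavian Journal of Statistics}, 43(1), 2016.
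\bibitem[Donoho and Liu(1988)]{donoho1988} D.~L. Donoho and R.~C. Liu. The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics}, 16(2), 1988.
\bibitem[Erez et~al.(2005)]{erez2005} U.~Erez, S.~Litsyn and R.~Zamir. Lattices which are good for (almost) everything. \emph{IEEE Transactions on Information Theory}, 51(10), 2005.
\bibitem[Harremo\"es(2017)]{harremoes2017} P.~Harremo\"es. Divergence and sufficiency for convex optimization. \emph{Entropy}, 19(5), 2017.
\bibitem[He and Simpson(1993)]{he1993} X.~He and D.~G. Simpson. Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Annals of Statistics}, 21(1), 1993.
\bibitem[Jiao et~al.(2014)]{jiao2014} J.~Jiao, T.~A. Courtade, A.~No, K.~Venkat and T.~Weissman. Information measures: the curious case of the binary alphabet. \emph{IEEE Transactions on Information Theory}, 60(12), 2014.
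\bibitem[Lindsay(1994)]{lindsay1994} B.~G. Lindsay. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. \emph{Annals of Statistics}, 22(2), 1994.
\bibitem[Marshall et~al.(2011)]{marshall2011} A.~W. Marshall, I.~Olkin and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, second edition, 2011.
\bibitem[Painsky and Wornell(2020)]{painsky2020} A.~Painsky and G.~W. Wornell. Bregman divergence bounds and universality properties of the logarithmic loss. \emph{IEEE Transactions on Information Theory}, 66(3), 2020.
\bibitem[Prasad et~al.(2019)]{prasad2019} A.~Prasad, S.~Balakrishnan and P.~Ravikumar. A unified approach to robust mean estimation. arXiv:1907.00927, 2019.
\bibitem[Roy et~al.(2026)]{roy2026} S.~Roy, S.~Basu, A.~Ghosh and A.~Basu. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343, 2026.
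\bibitem[Sason and Verd\'u(2016)]{sason2016} I.~Sason and S.~Verd\'u. $f$-divergence inequalities. \emph{IEEE Transactions on Information Theory}, 62(11), 2016.
\bibitem[Tsuchida and Nielsen(2026)]{tsuchida2026} R.~Tsuchida and F.~Nielsen. Generalising maximum mean discrepancy: kernelised functional Bregman divergences. arXiv:2604.24047, 2026.
\bibitem[van Dam and Hayden(2003)]{vandam2003} W.~van Dam and P.~Hayden. Universal entanglement transformations without communication. \emph{Physical Review A}, 67:060302, 2003.
\bibitem[Yatracos(1985)]{yatracos1985} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13(2), 1985.
\end{thebibliography}

\appendix
\section{A code on the torus}\label{app:code}
Identify $\mathbb C^D$ with $\mathbb R^{2D}$, and write $z(a)$ for the $a$th real coordinate of $z$.
Distances in this space are measured in the norm $|z|=\sum_{j=1}^D|z_j|$, which is at most the $\ell_1$ norm of the real coordinates.
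Let $\mathbb T^D=\{z:|z_j|=1\text{ for all }j\}$, a group under coordinatewise multiplication.
Its convex hull is the closed polydisc.
For random points of the polydisc, write $X\preceq Y$ if $\E\varphi(X)\le\E\varphi(Y)$ for every continuous convex function $\varphi$ on it.
This order is preserved by mixtures, and by linear maps of the polydisc into itself.

\begin{lemma}\label{lem:code}
Let $D$ be sufficiently large, and let $\ell$ be a prime in $[250\sqrt D,500\sqrt D]$.
Put $\rho=D/\ell$ and $\omega=18\pi/\ell$.
There are disjoint nonempty finite sets $\Gamma_1,\dots,\Gamma_{2D}\subset\mathbb T^D$ with the following properties.
\begin{enumerate}
\item Distinct points of $\bigcup_a\Gamma_a$ are at distance at least $4\rho$.
\item If $X_a$ is uniform on $\Gamma_a$ and $U$ is uniform on $\mathbb T^D$, then $(\cos\omega)U\preceq X_a$ and $(\cos\omega)X_a\preceq U$.
\end{enumerate}
\end{lemma}
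\begin{proof}
Let $s$ be the least integer with $\ell^s\ge4\cdot8^D$, and let $M$ be a uniformly random $(s+2)\times D$ matrix over $\mathbb F_\ell$.
Let $G=\ker M$, and let $G'\supseteq G$ be the kernel of the first $s$ rows.
Represent elements of $\mathbb F_\ell$ by integers of absolute value less than $\ell/2$.

\emph{Packing.}
At most $2^D\binom{2D}D\le8^D$ integer vectors satisfy $\sum_j|v_j|\le D$.
Each nonzero vector of $\mathbb F_\ell^D$ lies in $G'$ with probability $\ell^{-s}$.
So with probability at least $\frac34$, every nonzero $v\in G'$ has $\sum_j|v_j|>D$.

\emph{Covering.}
Let $Q=\{0,\dots,8\}^D$ and $V=\ell^{s+2}$.
For large $D$, we have $V\le4\ell^38^D<|Q|/2$.
The expected number of ordered pairs of distinct points of $Q$ with the same image under $M$ is at most $|Q|^2/V$.
With probability at least $\frac13$, there are at most $\frac32|Q|^2/V$ such pairs.
In that case the Cauchy--Schwarz inequality gives
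\[
|MQ|\ge\frac{|Q|^2}{|Q|+\frac32|Q|^2/V}>\frac V2 .
\]
The set $MQ$ then meets each of its translates, so $M(Q-Q)=\mathbb F_\ell^{s+2}$.
Hence every vector differs from a member of $G$ by at most $8$ in each coordinate.
Also $M$ is onto, so $G$ has index $\ell^2\ge2D$ in $G'$.

Since $\frac34+\frac13>1$, we may fix $M$ with both properties.
Embed $\mathbb F_\ell^D$ in $\mathbb T^D$ by $v\mapsto(e^{2\pi iv_j/\ell})_j$.
Let $\Gamma$ be the image of $G$, and let the $\Gamma_a$ be the images of $2D$ distinct cosets of $G$ in $G'$.
Property 1 follows from packing and $|e^{2\pi iv_j/\ell}-1|\ge4|v_j|/\ell$.

By covering, every point of $\mathbb T^D$ is within angle $\omega$ of some $g\in\Gamma$ in all coordinates.
For the real inner product, this gives $\max_{g\in\Gamma}\langle z,g\rangle\ge(\cos\omega)|z|$ for all $z\in\mathbb C^D$.
Comparing support functions shows that $(\cos\omega)\mathbb T^D\subseteq\operatorname{conv}\Gamma$.
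Given $t,t'\in\mathbb T^D$, write $(\cos\omega)t't^{-1}=\sum_{h\in\Gamma}\lambda_hh$ as a convex combination.
For $g$ uniform on $\Gamma$ and $\varphi$ convex,
\[
\E\varphi\big((\cos\omega)t'g\big)\le\sum_h\lambda_h\,\E\varphi(thg)=\E\varphi(tg).
\]
Property 2 follows by taking one of $t,t'$ in $\Gamma_a$ and averaging the other over $\mathbb T^D$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:hard}}
Let $D=\lfloor\frac12\min\{N-1,1/\epsilon\}\rfloor$.
If $D$ is below an absolute constant, then $\min\{\epsilon\sqrt N,\sqrt\epsilon\}\le C\epsilon$.
In that case the model $\{e_1,(1-\epsilon)e_1+\epsilon e_2\}$ suffices, since taking $P$ to be its second member shows that it forces error $\epsilon$.
We may therefore assume that Lemma~\ref{lem:code} applies and that $\rho\ge9$. A suitable prime exists by Bertrand's postulate.

\paragraph{Construction.}
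Put $\gamma=\cos^2\omega\ge1-\frac1{16D}$ and $\tau=2/\ell$.
Obtain $Y_a$ from $X_a$ by multiplying its $a$th real coordinate by an independent uniform sign.
Such reflections, and multiplication by $e^{i\theta}$, preserve the law of $U$.
Lemma~\ref{lem:code} therefore gives
\begin{equation}\label{eq:order}
\gamma e^{i\theta}Y_a\preceq(\cos\omega)U\preceq Y_b\qquad\text{for all }a,b\text{ and all real }\theta .
\end{equation}
Testing on linear functions shows that $\E Y_a=0$.
Let $B_a$ be the linear map which doubles the $a$th real coordinate.
Define three random points of $[-4,4]^{2D}$:
\begin{itemize}
\item the \emph{truth} $Z_a$, which is $X_a$ with its $a$th real coordinate replaced by $-4$;
\item the \emph{data} $W_a=B_aY_a$;
\item the \emph{decoy} $V_a=B_a(\gamma e^{\pm i\tau}Y_a)$, with a further independent uniform sign.
\end{itemize}
Define an affine injection $\iota:[-4,4]^{2D}\to\Delta_N$ by giving point $j\le2D$ the mass $\epsilon(4+z(j))/16$, and point $2D+1$ the remaining mass.
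The remaining mass is at least $1-\epsilon D\ge\frac12$.
Let $\cM$ be the image under $\iota$ of all possible values of all truths and decoys.
It does not depend on $\Phi$.

The points $W_a$ and $Z_a$ differ only in coordinate $a$, where $W_a$ is larger by at most $6$.
So $\iota(W_a)$ arises from $\iota(Z_a)$ by moving mass at most $6\epsilon/16<\epsilon/2$ from point $2D+1$ to point $a$.
Hence $\iota(W_a)\ge(1-\epsilon)\iota(Z_a)$.

\paragraph{Separation.}
Each point of $\bigcup_a\Gamma_a$ determines one truth, which lies within distance $5$ of it.
Distinct truths are therefore at least $4\rho-10\ge\rho$ apart.

Next, $|\gamma e^{\pm i\tau}-1|$ differs from $\tau$ by at most $1-\gamma+\tau^2/2\le1/D$, and $D\tau=2\rho$.
The reflection and the doubling together move a point by at most $3$.
Hence $2\rho-4\le|V_a-X_a|\le2\rho+4$.
By the first part of Lemma~\ref{lem:code}, a decoy is at distance at least $2\rho-4$ from every point of $\bigcup_b\Gamma_b$.
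It is therefore at distance at least $2\rho-9\ge\rho$ from every truth.

Since $\TV(\iota(z),\iota(z'))\ge\epsilon|z-z'|/32$, the image of each truth is separated from all other members of $\cM$ by
\[
\frac{\epsilon\rho}{32}\ge\frac{\epsilon\sqrt D}{16000}\ge c\min\{\epsilon\sqrt N,\sqrt\epsilon\}.
\]

\paragraph{Choice of the coordinate.}
Now fix $\Phi\in\cG_N$ and let $f=\Phi\circ\iota$.
This function is differentiable and strictly convex, and $d_f(z,z')=d_\Phi(\iota(z),\iota(z'))$.
Choose $a$ to maximise $\E f(W_a)$, and drop the subscript from $X_a,Y_a,Z_a,W_a,V_a$.
Put
\[
R=\E\langle\nabla f(W),W\rangle,\qquad R'=\E\big[W(a)\,\partial_af(W)\big].
\]
Since $\E W=0$ and $W\ne0$, strict convexity gives $R=\E\langle\nabla f(W)-\nabla f(0),W\rangle>0$.

The average of the $2D$ maps $B_b$ is $(1+\frac1{2D})I$.
Let $\eta=\gamma(1+\frac1{2D})$, so that $1+\frac3{8D}\le\eta\le\frac32$.
Using in turn the choice of $a$, the order~\eqref{eq:order} with test functions $f\circ B_b$, and convexity,
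\[
\E f(W)\ge\frac1{2D}\sum_b\E f(B_bY_b)\ge\frac1{2D}\sum_b\E f(\gamma B_bY)\ge\E f(\eta Y).
\]
We have $Y=W-\frac12W(a)e_a$, so the tangent inequality at $W$ gives
\[
0\ge\E\langle\nabla f(W),\eta Y-W\rangle=(\eta-1)R-\tfrac\eta2R'.
\]
Therefore
\begin{equation}\label{eq:share}
R'\ge\frac{2(\eta-1)}\eta R\ge\frac R{2D}.
\end{equation}

\paragraph{Divergence of the truth.}
Condition on $X$. Let $\psi(t)$ be the value of $f$ at the point $X$ with its $a$th real coordinate replaced by $t$.
Let $w=2|X(a)|\le2$, so that $W(a)=\pm w$ with equal probability.
For the negative sign, we use only $d_f(Z,W)\ge0$.
For the positive sign, monotonicity of $\psi'$ gives
\[
d_f(Z,W)=\int_{-4}^{w}\big(\psi'(w)-\psi'(t)\big)\,dt\ge(4-w)\big(\psi'(w)-\psi'(-w)\big)\ge w\big(\psi'(w)-\psi'(-w)\big).
\]
Half of the last expression equals $\E[W(a)\,\partial_af(W)\mid X]$.
By~\eqref{eq:share},
\[
\E\,d_f(Z,W)\ge R'\ge\frac R{2D}.
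\]

\paragraph{Divergence of the decoy.}
The order~\eqref{eq:order} with $b=a$ gives $\E f(V)\le\E f(W)$.
Also $\E[V\mid Y]=(\gamma\cos\tau)W$. Hence
\[
\E\,d_f(V,W)\le-\E\langle\nabla f(W),V-W\rangle=(1-\gamma\cos\tau)R\le\Big(\frac1{16D}+\frac{\tau^2}2\Big)R\le\frac R{8D}.
\]
Since $R>0$, some outcome has $d_f(V,W)<d_f(Z,W)$.
The distributions $p=\iota(Z)$, $P=\iota(W)$ and $q=\iota(V)$ then satisfy Definition~\ref{def:bias}. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}
Since $P$ is rational, a preliminary splitting makes it uniform.
Compositions of splittings are splittings, so we may assume that $P$ is uniform on $K$ points.
For $v\in\Delta_K$ and $s>0$, define
\[
h_v(s)=\frac1K\sum_y(Kv_y-s)_+-(1-s)_+ .
\]
For $s\le1$, this equals $\frac1K\sum_y(s-Kv_y)_+$.
Thus $h_v$ is continuous and $0\le h_v(s)\le s$.
It vanishes for $s\ge K$, and for $s\le K\min_yv_y$.

For every $z\ge0$, direct integration gives
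\[
\int_0^\infty\Big((z-s)_+-(1-s)_+-(z-1)\mathbf 1\{s<1\}\Big)\frac{ds}s=z\log z-z+1 .
\]
Average this over $z=Kv_y$.
The function $h_v(s)/s$ is bounded and continuous with bounded support, so its Riemann sums converge, and
\begin{equation}\label{eq:riemann}
\lim_{\tau\to0}\ \sum_{i\ge1}\frac{h_v(\tau i)}i=\int_0^\infty\frac{h_v(s)}s\,ds=\KL(v\|P).
\end{equation}
Hence there is $\tau_0>0$ such that
\begin{equation}\label{eq:compare}
\sum_{i\ge1}\frac{h_q(\tau i)}i<\sum_{i\ge1}\frac{h_p(\tau i)}i\qquad\text{for }0<\tau\le\tau_0 .
\end{equation}
Choose $A\ge K$ with $K\min_yq_y\ge1/A$.
Then $h_q$ vanishes outside $(1/A,A)$, and $h_p$ vanishes on $[A,\infty)$.

Let $J=\lfloor N/K\rfloor$ and $H=\sum_{i\le J}1/i$.
Arrange $KJ$ of the points in $J$ blocks of size $K$, and give any remaining points mass zero.
Define a splitting $T_0$ by letting $T_0v$ equal $v/(iH)$ on block $i$.
Let $I=\{i:A/\tau_0\le i\le J/A^2\}$.
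Let $q_0$ agree with $T_0q$ on the blocks in $I$, and with $T_0P$ on the others.
The sum of $1/i$ over $i\le J$ outside $I$ is bounded independently of $N$.
So $\TV(q_0,T_0q)\le C_0/\log N$ for large $N$.

For $t>0$, put $\tau=tKH$. Summing over blocks,
\[
S_{q_0}(t)-S_{T_0P}(t)=\frac1H\sum_{i\in I}\frac{h_q(\tau i)}i,
\qquad
S_{T_0p}(t)-S_{T_0P}(t)=\frac1H\sum_{i\le J}\frac{h_p(\tau i)}i .
\]
Take $N$ so large that $A/J<\tau_0$.
If $A/J<\tau<\tau_0$, the second sum contains all nonzero terms of the corresponding series in~\eqref{eq:compare}.
Hence $S_{q_0}(t)<S_{T_0p}(t)$.
For any other $\tau$, no $i\in I$ satisfies $1/A<\tau i<A$.
The first sum then vanishes, and $S_{q_0}(t)\le S_{T_0p}(t)$.

Lemma~\ref{lem:sym} now gives a permutation $\sigma$ with $d_\Phi(\sigma q_0,\sigma T_0P)<d_\Phi(\sigma T_0p,\sigma T_0P)$.
Take $T=\sigma T_0$ and $q'=\sigma q_0$. \qed

\subsection{Proof of Theorem~\ref{thm:misspec}}
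For $\kappa\ge2$, the upper bound follows from Proposition~\ref{prop:upper} and $\epsilon\le\log(1+\epsilon N)$.
For $\kappa<2$, the argument for $\Phi(p)=\|p\|_2^2$ in the proof of Theorem~\ref{thm:main} used only $\TV(p,P)\le\epsilon$.

Since $\tilde b_\epsilon\ge b_\epsilon$, Proposition~\ref{prop:ratio} gives the lower bound $c\min\{1,\epsilon\sqrt{N/\kappa}\}$.
It remains to prove the lower bound $c\min\{1,\sqrt{\epsilon\log(1+\epsilon N)}\}$ for every $\Phi\in\cG_N$.
Proposition~\ref{prop:hard} does this if $\epsilon N\le1000$ or $\epsilon\ge1/32$, so assume that neither holds.

Let $i_0=\lceil8/\epsilon\rceil$.
Let $J$ be the largest integer at most $N/3$ for which $H=\sum_{i=i_0}^J1/i\le1/(8\epsilon)$.
Either $H\ge\log(\epsilon N/27)$ or $H\ge1/(8\epsilon)-1$.
In both cases,
\[
H\ge1\qquad\text{and}\qquad\epsilon H\ge c\min\{1,\epsilon\log(1+\epsilon N)\}.
\]
Put $A=(1-\epsilon)/(2H)\in[2\epsilon,\frac12]$ and $\delta=\frac12\sqrt{\epsilon H}\le\frac12$.

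Let $P$ have one block of $J$ points, each of mass $\epsilon/J$.
For each $i_0\le i\le J$, let it also have a block of two points, each of mass $A/i$.
Obtain $p$ from $P$ by moving all the mass of the first block to one of its points.
Obtain $q$ from $P$ by changing the masses in the $i$th pair to $(1\pm\delta)A/i$, for every $i$.
Then $\TV(p,P)\le\epsilon$ and $\TV(q,p)\ge\delta AH\ge\delta/4$.

The difference $S_p(t)-S_P(t)$ is nonnegative, and equals $\epsilon-t$ for $\epsilon/J\le t\le\epsilon$.
On the other hand,
\[
S_q(t)-S_P(t)=\sum_{i=i_0}^J\Big(\frac{\delta A}i-\Big|t-\frac Ai\Big|\Big)_+ .
\]
A nonzero term requires $(1-\delta)A/i<t<(1+\delta)A/i$, which implies $\epsilon/J<t<\epsilon/4$.
For such $t$, at most $2\delta A/t+1$ terms are nonzero, and each is at most $2\delta t$.
The sum is therefore at most
\[
4\delta^2A+2\delta t<\tfrac\epsilon2+\tfrac\epsilon4<\epsilon-t .
\]
So $S_q\le S_p$, with strict inequality at $t=\epsilon/2$.
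By Lemma~\ref{lem:sym}, there is a permutation $\sigma$ such that $\sigma q$ is the unique minimiser at $\sigma P$ in the model $\{\sigma p,\sigma q\}$.
On this model $\tilde b_\epsilon\ge\delta/4$, as required. \qed

\end{document}
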